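# Slow concentration of stochastic evolution in stable games

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $N$ agents play a stable game by choosing best responses to randomly disturbed payoffs, the stationary distribution of play concentrates near equilibrium as $N$ grows. We ask what rate of concentration can be guaranteed for all noise levels at once. For each $k\ge2$, we construct a stable matrix game of rank $3k-1$ in which the expected equilibrium gap is at least of order $N^{-1/(k+1)}$ whenever the disturbances have size $o(N^{-1-1/(k+1)})$. Conversely, under logit choice with noise level $\eta$, the expected gap in any smooth single population stable game of rank $d$ is $O(\eta+N^{-1/(d+4)})$. The best exponent that holds uniformly in the noise level is therefore of order $1/d$.

*JEL classification:* C72; C73

*Keywords:* Evolutionary game theory; Stable games; Stationary distributions; Rates of convergence

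## 1. Introduction

Evolutionary arguments for equilibrium play usually take the population size to infinity. To apply such an argument, one needs some idea of how many agents are enough. The central limit theorem suggests an answer: the behavior of $N$ independently revising agents should stay within about $N^{-1/2}$ of a globally attracting equilibrium.

Stable games are a natural place to expect this answer to be right. Hofbauer and Sandholm [6] study agents who choose best responses to randomly disturbed payoffs. They show that in a stable game the mean dynamic has a globally asymptotically stable rest point, and that the stationary distribution concentrates at this point as $N$ grows. Their conclusion holds for every admissible disturbance distribution, but the distribution is fixed before $N$ is sent to infinity. Since the rest point approximates Nash equilibrium only when disturbances are small, it matters how large the population must be as the disturbances vanish.

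In this paper, we show that the required population can exceed any given power of the desired precision. We measure departures from equilibrium by the *gap*, the amount that the average agent would gain by switching to a best response. For each $k\ge2$ we construct one stable matrix game, with $6(k^2-k+1)$ strategies and rank $3k-1$, whose stationary expected gap is at least of order $N^{-1/(k+1)}$. The bound holds for all admissible disturbances of size $o(N^{-1-1/(k+1)})$, and also in the absence of disturbances.

We then show that these examples are nearly the worst possible. In a smooth single population stable game of rank $d$, logit choice with noise level $\eta$ yields an expected gap of $O(\eta+N^{-1/(d+4)})$, with a constant that does not depend on $\eta$. At $d=3k-1$ our lower bound reads $N^{-3/(d+4)}$, so the two exponents differ by a factor of three.

The concentration results of [6] build on work of Benaïm [2]; see also Benaïm and Weibull [3]. Roth and Sandholm [11] extend this approach to differential inclusions. Together with the stability of the best response dynamic in stable games [7], their theorem covers undisturbed best responses, but it gives no rate. We know of no earlier example of a stable matrix game in which this process concentrates more slowly than $N^{-1/2}$.

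The closest quantitative results concern fictitious play in zero-sum games. Robinson [10] and Shapiro [12] obtain a polynomial rate whose exponent deteriorates with the number of strategies, and our upper bound adapts their induction. Daskalakis and Pan [4] show that convergence can be this slow under adversarial tie-breaking. Wang [13] obtains the rate $t^{-1/3}$ without ties, and Abernethy, Lazarsfeld and Wibisono [1] obtain $t^{-1/k}$ for every $k$. We borrow from these three papers the idea of running a smaller game, resetting it, and running it again. Their proofs follow a single deterministic trajectory. A bound on a stationary distribution requires a mechanism that tolerates sampling noise as large as the steps themselves, and that restarts from whatever state the noise produces.

Section 2 presents the model. Section 3 constructs the games and states the growth estimate on which the lower bound rests. Section 4 gives the two bounds, and Section 5 returns to the comparison with fictitious play. Proofs are in the Appendix.

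## 2. The model

### 2.1. Population games

A single population chooses among $n$ strategies. Its state is a point $x$ of the simplex $X\subset\mathbf R^n$. A *game* is a map $F:X\to\mathbf R^n$, which we always assume to have a Lipschitz derivative. It is a *matrix game* if it is linear, and it is *stable* if
$$(x-x')\cdot(F(x)-F(x'))\le0\quad\text{for all }x,x'\in X.$$
The *gap* at $x$ is
$$G(x)=\max_iF_i(x)-x\cdot F(x).$$
The function $G$ is nonnegative and Lipschitz, and its zeros are the Nash equilibria.

Choices depend only on payoff differences. Accordingly, we define the *rank* of $F$ as the dimension of the affine hull of $F(X)$ in $\mathbf R^n/\mathbf R\mathbf 1$. It is at most $n-1$.

Throughout, $\|\cdot\|$ is the maximum norm, $e_i$ is a standard basis vector, and $a^+$ and $a^-$ are the positive and negative parts of $a$.

### 2.2. The evolutionary process

We use the process of [6]. Each of $N$ agents revises at the rings of an independent rate 1 Poisson clock. A revising agent draws a fresh disturbance vector $\varepsilon$ from a distribution $\nu$ and picks the strategy that maximizes $F_i(x)+\varepsilon_i$. Let $\mathcal C(\pi)$ be the vector of choice probabilities at the payoff vector $\pi$. The distribution $\nu$ is *admissible* if it has a positive density and $\mathcal C$ is continuously differentiable. The process then has a unique stationary distribution $\mu^N$. A *perturbed equilibrium* is a solution of $x=\mathcal C(F(x))$, and a stable game has exactly one [6, Theorem 3.1].

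We count time in revisions. The state then obeys
$$x_{t+1}=x_t+\tfrac1N(e_{i_t}-e_{i'_t}),$$
where, given the past, the new strategy $i_t$ and the old strategy $i'_t$ are independent with laws $\mathcal C(F(x_t))$ and $x_t$. Revisions arrive at a constant rate, so $\mu^N$ is also stationary for this chain.

The *size* of the disturbances is
$$\delta(\nu)=E\big[\max_i\varepsilon_i-\min_i\varepsilon_i\big].$$
It bounds the expected payoff forgone at a revision:
$$\max_i\pi_i-\mathcal C(\pi)\cdot\pi\le\delta(\nu)\quad\text{for all }\pi.\tag{1}$$
We also consider the *undisturbed process*, in which agents choose exact best responses. Ties may be broken by any rule, possibly random, that depends only on the population state. For this process we set $\delta=0$ and let $\mu^N$ be any stationary distribution.

## 3. Analysis of nested games

Fix $k\ge2$. Our game consists of $k$ nested Rock–Paper–Scissors cycles, and we first describe informally how it works. During one phase of the $j$th cycle, agents play the game formed by the first $j-1$ cycles, and the best payoff in that game rises. This rise prolongs the phase and so widens the $j$th cycle. During the other two phases, agents choose strategies that steer the smaller game back to equilibrium. These *reset strategies* take small steps, so they give back only part of the gain.

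Suppose that in $T$ revisions the smaller game gains $T^\alpha$, in units of $1/N$. A cycle of amplitude $a$ takes about $a$ revisions, so its amplitude grows at rate $a^{\alpha-1}$ and reaches $T^{1/(2-\alpha)}$ by time $T$. Sampling noise gives the innermost cycle the exponent $\frac12$, and the later exponents are $\frac23,\frac34,\dots$.

### 3.1. The construction

Let
$$B=-\begin{pmatrix}1&2&2\\0&1&2\\0&0&1\end{pmatrix},\qquad
\begin{aligned}b_0&=(1,-1,0),&b_1&=(0,1,-1),\\ b_2&=(-1,0,1),&b_*&=(1,-1,1).\end{aligned}$$
Indices $p\in\{0,1,2\}$ are read modulo 3. Direct computation gives
$$u\cdot Bu=-(\mathbf 1\cdot u)^2,\qquad b_{p\pm1}\cdot Bb_p=\pm1,\qquad Bb_*=B^{\top}b_*=-\mathbf 1.\tag{2}$$
Write $z\in\mathbf R^{3j}$ in blocks $z^1,\dots,z^j\in\mathbf R^3$, and define the norm
$$L(z)=\sum_{l=1}^j\Big(|(Bz^l)_1|+3|(Bz^l)_2|+9|(Bz^l)_3|\Big).$$
Let $\psi_1=0$, let $\psi_j(z)=\mathbf 1\cdot z^j$ for $j\ge2$, and let $Z_j=\{z\in\mathbf R^{3j}:\psi_j(z)=0\}$.

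Strategies will be vectors. We define sets $V_j\subset Z_j$ recursively, starting from
$$V_1=\{b_p\pm b_*:p=0,1,2\}.$$
Given $V_{j-1}$, choose $\kappa>0$ and $o\in\mathbf R^{3(j-1)}$ so that the set
$$\mathcal R_j=\{o\pm\kappa e_i:1\le i\le3(j-1)\}$$
has the following properties.

- **(R1)** $\sum_i|o_i|<\kappa$ and $L(o)\le\kappa/4$.
- **(R2)** Each $v\in\mathcal R_j$ equals $\frac12v'+c\,(0,\dots,0,b_*)$ for some $v'\in\operatorname{conv}V_{j-1}$ and $|c|\le1$, with $c=0$ if $j=2$.
- **(R3)** $b_p\cdot Bv^l\ne0$ for all $v\in\mathcal R_j$, all $p$, and all $l<j$.

Then set
$$K_0=\kappa+\max_{v\in V_{j-1}}L(v),\qquad m_0=\frac{\kappa}{24K_0},\qquad m_1=m_2=\frac{1-m_0}2,\qquad q_p=\frac{b_p}{m_p},$$
suppressing the dependence on $j$, and define
$$V_j=\big(V_{j-1}\times\{q_0\}\big)\cup\big(\mathcal R_j\times\{q_1,q_2\}\big).$$
Note that $\sum_pm_pq_p=0$.

Given positive weights $\lambda_2,\dots,\lambda_k$, let
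$$A_1=B,\qquad A_j=\begin{pmatrix}\lambda_jA_{j-1}&0\\0&B\end{pmatrix},\qquad H_j(z)=\max_{v\in V_j}v\cdot A_jz.$$
The *nested game* has strategy set $V_k$, and pays $v\cdot A_kv'$ to an agent who plays $v$ against $v'$. Thus
$$F_v(x)=v\cdot A_k\bar z(x),\qquad\text{where }\bar z(x)=\sum_{v\in V_k}x_vv.$$

**Lemma 3.1.**

(i) *Conditions* (R1)–(R3) *can be met at each stage, and $\operatorname{conv}V_j$ is a neighborhood of the origin in $Z_j$.*

(ii) *There are $\rho,\sigma>0$, independent of the weights, such that whenever $\|\bar z(x)\|\le\rho$,*
$$\sum_{v\in V_k}x_v\Big[\big(b_p\cdot B(\bar z(x)-v)^l\big)^-\Big]^2\ge\sigma\quad\text{for all }p\text{ and all }l\le k.$$

(iii) *For any positive weights, the nested game is stable, has $6(k^2-k+1)$ strategies and rank $3k-1$, and satisfies $G(x)\ge c\|\bar z(x)\|$ for some $c>0$.*

### 3.2. Growth along runs

The vector $N\bar z(x_t)$ moves by adding the new strategy and subtracting the old one. To argue by induction on $j$, we allow a broader class of motions.

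Let $\beta=2\max_{v\in V_k}\|v\|$. A *run of level $j$*, relative to a filtration $(\mathcal F_t)$, is an adapted process in $\mathbf R^{3j}$ of the form
$$z_{t+1}=z_t+v_t+\xi_t+r_t$$
that satisfies three conditions.

- The *choice* $v_t\in V_j$ is $\mathcal F_t$-measurable and maximizes $v\cdot A_jz_t$.
- The *noise* $\xi_t$ is $\mathcal F_{t+1}$-measurable, with $\|\xi_t\|\le\beta$ and $E[\xi_t\mid\mathcal F_t]=0$. Moreover, $E[((b_p\cdot B\xi_t^l)^-)^2\mid\mathcal F_t]\ge\sigma$ for all $p$ and all $l\le j$.
- The initial state $z_0$ and the *errors* $r_t$ are bounded by a constant that may depend on the run. They are otherwise unrestricted.

The next result says that a run that starts near the origin must generate large payoffs, unless large cumulative errors prevent it.

**Theorem 3.2.** *The weights can be chosen so that for each $j\le k$ there are $c_j,T_j>0$ with the following property. For every run of level $j$, every $T\ge T_j$, and every bounded stopping time $\tau\ge T$,*
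$$E\Big[\|z_0\|+H_j(z_\tau)+\sum_{t<\tau}\|r_t\|\Big]\ge c_jT^{j/(j+1)}.\tag{3}$$

## 4. Concentration theorems

### 4.1. The lower bound

Applying Theorem 3.2 to $N$ consecutive revisions of the stationary process yields our main result.

**Theorem 4.1.** *For each $k\ge2$ there are a stable matrix game, with $6(k^2-k+1)$ strategies and rank $3k-1$, and constants $c,c',C,N_0>0$ such that the following hold for all $N\ge N_0$.*

(i) *For every admissible $\nu$, and also for the undisturbed process,*
$$\int G\,d\mu^N\ge cN^{-1/(k+1)}-CN\delta(\nu).$$

(ii) *If $\nu$ is admissible and $\delta(\nu)\le c'N^{-1-1/(k+1)}$, then under $\mu^N$ the expected distances to the Nash set and to the perturbed equilibrium are both at least $c'N^{-1/(k+1)}$.*

The game depends on neither $N$ nor $\nu$. With $k=2$, we obtain an 18-strategy game in which the rate $N^{-1/2}$ already fails.

### 4.2. The upper bound

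Call an admissible $\nu$ *regular* if it has a finite mean and $\mathcal C$ has a bounded derivative. The extreme value distribution that generates logit choice is regular. For $\eta>0$, let $\mu^{N,\eta}$ be the stationary distribution when the disturbances are $\eta\varepsilon$, with $\varepsilon$ drawn from $\nu$.

**Theorem 4.2.** *Let $F$ be a stable game of rank $d$ with a Lipschitz derivative, and let $\nu$ be regular. There is a constant $C$ such that for all $N\ge1$ and all $\eta>0$,*
$$\int G\,d\mu^{N,\eta}\le\eta\,\delta(\nu)+C\min\Big\{N^{-1/(d+4)},\ \frac{1+\eta^{-1}}N\Big\}.$$

Let $e(d)$ be the supremum of the exponents $e$ with the following property: each stable game of rank at most $d$ admits a constant $C$ such that, under logit choice, $\int G\,d\mu^{N,\eta}\le C(\eta+N^{-e})$ for all $N$ and $\eta$. Combining Theorem 4.2 with Theorem 4.1 for $k=\lfloor(d+1)/3\rfloor$ and $\eta=N^{-2}$ gives the order of this exponent.

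**Corollary 4.3.** *For all $d\ge5$,*
$$\frac1{d+4}\le e(d)\le\frac3{d+2}.$$

The theorems also locate the noise level at which rank begins to matter. Let $\eta=N^{-a}$. If $0<a<1$, the expected gap is $O(N^{-\min\{a,1-a\}})$ in every stable game. If $a>1$, no positive exponent is valid for all stable games, since Theorem 4.1 applies for every large $k$. In particular, more accurate choices can move the population away from equilibrium. In the nested game, the expected gap is $O(N^{-1/2})$ at noise level $N^{-1/2}$, but is at least of order $N^{-1/(k+1)}$ at noise level $N^{-2}$.

## 5. Comparing stochastic evolution and fictitious play

Under fictitious play, each period adds one best response to a vector of counts. Under stochastic evolution, each period also removes a randomly chosen count. Both processes approximate the best response dynamic, and both approach equilibrium in stable games. For fictitious play see Hough [9], and see Harks [5] for fast rates under a coercivity condition.

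The random removals change what is needed to make convergence slow. The games of [1,13] are zero-sum, and their resets are schedules that restore payoff differences exactly along a prescribed trajectory. In our model, the removals during $T$ revisions disturb the counts by about $\sqrt T$, so a reset must respond to the state that it finds. This is why $B$ is not skew-symmetric. On the plane $\mathbf 1\cdot u=0$ it generates a zero-sum cycle, while along the coordinate directions its triangular form makes best responses corrective. The removals also drive the construction, since they move each cycle away from its center and supply the growth of the innermost one.

Our bounds are asymptotic statements about fixed games, and we have not estimated how their constants depend on $k$. They determine the order of the best exponent as a function of rank. As a function of the number of strategies, they only place it between $1/(n+3)$ and a multiple of $n^{-1/2}$, because each level of our construction, as in [1], adds a linearly growing number of strategies. We leave this gap open.

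## Appendix

The letters $c$ and $C$ denote positive constants whose values may change from line to line.

**Proof of Lemma 3.1.** (i) The hull of $V_1$ is a prism with the origin in its interior. Suppose that the claim holds for $j-1$. The space $\mathbf R^{3(j-1)}$ is spanned by $Z_{j-1}$ and $(0,\dots,0,b_*)$, and it equals $Z_1$ when $j=2$. So for small $\kappa$, condition (R1) implies (R2). Condition (R3) only requires $o$ to avoid finitely many hyperplanes.

By (R1), $\operatorname{conv}\mathcal R_j$ is a neighborhood of the origin. Hence $\operatorname{conv}V_j$ contains the three points $(0,q_p)$. As $\sum_pm_pq_p=0$, it also contains $((1-m_0)\operatorname{conv}\mathcal R_j)\times\{0\}$. It is therefore a neighborhood of the origin in $Z_j$.

(ii) Each block $v^l$ of a strategy is of one of three kinds: a block of a vector in some $\mathcal R_j$, a positive multiple of some $b_{p'}$, or a vector $b_{p'}\pm b_*$. By (R3) and (2), if $b_p\cdot Bv^l=0$ then $b_{p+1}\cdot Bv^l>0$.

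Suppose that $\bar z(x)=0$, and draw $v$ according to $x$. Both $b_p\cdot Bv^l$ and $b_{p+1}\cdot Bv^l$ have mean zero, so the first cannot vanish almost surely. It thus takes both signs, and the sum in (ii) is positive. Continuity and compactness now provide $\rho$ and $\sigma$.

(iii) Stability follows from (2), and the count follows from $|V_j|=|V_{j-1}|+12(j-1)$. The form $z'\cdot A_kz$ is nondegenerate on $Z_k$, because $B$ is invertible and, by (2), is nondegenerate on the plane $\mathbf 1\cdot u=0$. So by (i), for each nonzero $z\in Z_k$ the numbers $v\cdot A_kz$, $v\in V_k$, take both signs. It follows that the rank is $\dim Z_k=3k-1$, and that $H_k(z)\ge c\|z\|$ on $Z_k$. Finally, $G=H_k(\bar z)-\bar z\cdot A_k\bar z\ge H_k(\bar z)$. □

**Proof of Theorem 3.2.** For $R>0$, define
$$\varphi_R(a)=\begin{cases}0&a\le-R,\\ (a+R)^2/(4R)&|a|\le R,\\ a&a\ge R.\end{cases}$$
This function is convex, nondecreasing and 1-Lipschitz, and $a\le\varphi_R(a)\le a+R$ for $a\ge0$. Also,
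$$\varphi_R(a+\zeta)\ge\varphi_R(a)+\varphi_R'(a)\zeta+\frac{(\zeta^-)^2}{4R}\qquad\text{if }0\le a\le R\text{ and }|\zeta|\le R.\tag{4}$$

*The case $j=1$.* Let $a_t=\max_pb_p\cdot Bz_t$, so that $0\le a_t\le H_1(z_t)$. The choice at time $t$ is $b_p\pm b_*$ for some $p$ attaining this maximum. By (2), this choice does not change $b_p\cdot Bz$. Hence
$$a_{t+1}\ge a_t+\zeta_t-C\|r_t\|,\qquad\text{where }\zeta_t=b_p\cdot B\xi_t,$$
and $Y_t=a_t+C\sum_{s<t}\|r_s\|$ is a nonnegative submartingale.

Let $R=\sqrt T$, with $T$ so large that $|\zeta_t|\le R$, and let $J$ be the first time that $a_t>R$. By (4), before time $J$ the process $\varphi_R(a_t)+C\sum_{s<t}\|r_s\|$ has drift at least $\sigma/(4R)$. Since $\varphi_R(a_t)-\varphi_R(a_0)\le a_t$, optional stopping gives
$$EY_{\tau\wedge J}\ge\tfrac14\sigma R\,P(J\ge\tau).$$
We also have $EY_{\tau\wedge J}\ge R\,P(J<\tau)$. Thus $EY_\tau\ge cR$, which implies (3).

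*The inductive step.* Suppose that $A_{j-1}$ has been fixed and that (3) holds at level $j-1$, with exponent $\alpha=(j-1)/j$. We must choose $\lambda=\lambda_j\le1$. Until we do so, all constants, including those implicit in $O(\cdot)$, are independent of $\lambda$. They never depend on the run.

Write $z=(w,z^j)$, and let a superscript $w$ denote the first $j-1$ blocks of a vector. Put
$$h(w)=H_{j-1}(w),\qquad g(w)=\max_{v\in\mathcal R_j}v\cdot A_{j-1}w,\qquad D=h-g.$$
The functions $h$ and $g$ are nonnegative, Lipschitz, and zero at the origin. By (R2) and (2),
$$D(w)\ge\tfrac12h(w)-|\psi_{j-1}(w)|.\tag{5}$$

Say that a strategy has *type $p$* if its last block is $q_p$, and let $p_t$ be the type of $v_t$. The best payoff among strategies of type $p$ is $q_p\cdot Bz^j+\lambda h(w)$ if $p=0$, and $q_p\cdot Bz^j+\lambda g(w)$ otherwise. The $m$-weighted average of these three numbers is nonnegative. Subtracting it from each of them leaves
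$$y_p=q_p\cdot Bz^j+\lambda(1_{\{p=0\}}-m_0)D(w),\qquad\text{with }\sum_pm_py_p=0.$$
Define the *amplitude* $a_t=\max_py_p(t)$. Then $a_t=y_{p_t}(t)$ and $0\le a_t\le H_j(z_t)$.

Write $D_t=D(w_t)$ and $\zeta_t=q_{p_t}\cdot B\xi^j_t$. Since $q_p\cdot Bq_p=0$ and $a_{t+1}\ge y_{p_t}(t+1)$,
$$a_{t+1}\ge a_t+\zeta_t+\lambda(1_{\{p_t=0\}}-m_0)(D_{t+1}-D_t)-C\|r_t\|.\tag{6}$$
In one step, each of $w$, $D$, $y$ and $a$ changes by $O(1+\|r_t\|)$.

We first study a few revolutions of a run whose initial amplitude $a=a_0$ is at least 1. Let $\theta_0=0$, and let $\theta_{i+1}$ be the first time after $\theta_i$ at which the choice has type $p_0+i+1$. We call $[\theta_i,\theta_{i+1})$ *phase $i$*, and say that it has type $p_0+i$. Let $i^*\in\{2,3,4\}$ be the index with $p_0+i^*\equiv0$. The *long epoch* ends at the stopping time
$$\omega=\min\big\{\theta_{i^*+3},\ \lceil4a\rceil,\ \inf\{t:a_t<a/2\}\big\}.$$
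Thus $1\le\omega\le5a$. For a small $\gamma>0$, put
$$\Xi=1+\sum_{t<\omega}\|r_t\|+\max_{0\le s\le t\le\lceil4a\rceil}\Big(\Big\|\sum_{s\le u<t}\xi_u\Big\|-\gamma(t-s)\Big).$$
The next two lemmas are pathwise statements, and their implicit constants do not depend on $\gamma$.

**Lemma A.1.** *If $\gamma$ is small enough, $\lambda\le\gamma$, and $\Xi\le\gamma a$, then $\omega=\theta_{i^*+3}$. In each phase of type $p$ before $\omega$, all but $O(\Xi)$ choices have type $p$. The phase lasts at most $m_pa+O(\gamma a)$ steps and, unless it is phase $0$, at least $m_pa-O(\gamma a)$ steps.*

*Proof.* Let $\Delta_p$ be the vector whose entries in positions $p-1$, $p$, $p+1$ are $-1/(m_{p-1}m_p)$, $0$, $1/(m_pm_{p+1})$. By (2), for $s\le t\le\omega$,
$$y(t)-y(s)=\sum_{s\le u<t}\Delta_{p_u}+O(\gamma(t-s)+\Xi).\tag{7}$$
Consider a phase of type $p$ that starts at $\theta<\omega$, and truncate it at $\omega$. Only types $p$ and $p-1$ are chosen during this phase. Both $\Delta_p$ and $\Delta_{p-1}$ raise $y_p-y_{p-1}$ by at least 1, and this difference is nonnegative at time $\theta$. For small $\gamma$, (7) shows that it is positive after the first $O(\Xi)$ steps. So type $p-1$ is chosen only during those steps.

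Consequently, throughout the phase and at its endpoint,
$$y(t)=y(\theta)+(t-\theta)\Delta_p+O(\gamma a),\qquad a_t=y_p(t)+O(\Xi)=a_\theta+O(\gamma a).$$
There are at most seven phases, so $a_t=a+O(\gamma a)>a/2$ for all $t\le\omega$.

Since $\sum_pm_py_p=0$, we have $y_{p+1}(\theta)\ge a_\theta-a_\theta/m_{p+1}$. Except in phase 0, this is an equality up to $O(\gamma a)$, because the preceding phase gives $y_{p-1}(\theta)=a+O(\gamma a)$. Up to errors of the same order, $y_{p+1}$ then rises at rate $1/(m_pm_{p+1})$, never exceeds $a$, and equals $a$ when the phase is completed. This proves the bounds on the durations. Each type occurs at most three times, so $\omega\le3a+O(\gamma a)<4a$. Hence $\omega=\theta_{i^*+3}$. □

**Lemma A.2.** *Let $\gamma$ be small enough. If $s\le t\le\omega$ and $n_0$ of the choices in $[s,t)$ have type $0$, then*
$$L(w_t)\le\big(L(w_s)-\tfrac\kappa2(t-s)\big)^++K_0n_0+O(\Xi).$$

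*Proof.* Let $S(t)=\sum_{u<t}(\xi_u^w+r_u^w)$, and define coordinatewise
$$\hat S_i(t)=\min_{0\le u\le\omega}\big(S_i(u)+\gamma|t-u|\big).$$
Then $\hat S$ is $\gamma$-Lipschitz, and $\|S-\hat S\|\le\Xi$ on $[0,\omega]$. So $\hat w=w-S+\hat S$ stays within $\Xi$ of $w$, and its increment at time $u$ is within $\gamma$ of $v^w_u$. Take $\gamma$ so small that vectors of norm at most $\gamma$ have $L\le\kappa/4$.

A choice of type 0 then raises $L(\hat w)$ by at most $K_0-\kappa/2$. A choice of another type has $v^w_u=o\pm\kappa e_i$, where coordinate $i$ of $A_{j-1}w_u$ is largest in absolute value and the sign agrees with that coordinate.

The matrix $A_{j-1}$ is block diagonal, and its blocks are positive multiples of $B$. So there is a constant $C'$ such that if $\|\hat w_u\|\ge C'\Xi$, then coordinate $i$ of $(B\hat w_u^1,\dots,B\hat w_u^{j-1})$ has that same sign and has absolute value at least $\kappa$. In this case, adding $\pm\kappa e_i$ changes $L$ by at most
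$$-\kappa,\qquad(-3+2)\kappa,\qquad\text{or}\qquad(-9+6+2)\kappa,$$
according to the position of $i$ in its block. By (R1), the whole step lowers $L(\hat w)$ by at least $\kappa/2$.

If $\|\hat w_u\|\ge C'\Xi$ at every choice of nonzero type in $[s,t)$, the claim follows by summation. Otherwise, $L(\hat w)=O(\Xi)$ just after the last exception, and we sum from there. □

Now fix $\gamma$ so small that both lemmas apply and that, in Lemma A.1, the following hold: phases of type 0 last at most $2m_0a$ steps, phase $i^*$ lasts at least $m_0a/2$ steps, and phases $i^*-1$ and $i^*+2$ last at least $a/3$ steps. From here on $\lambda\le\gamma$, and constants may depend on $\gamma$.

Call the initial state *reset* if $L(w_0)\le\kappa a/12$. For a constant $K$, define the *gain*
$$U=U_0+K\big(L(w_0)-L(w_\omega)\big),\qquad\text{where }U_0=\sum_{t<\omega}1_{\{p_t=0\}}(D_{t+1}-D_t).$$

**Lemma A.3.** *There are constants $K$ and $\bar a\ge1$ such that $|D|\le KL$ and, whenever $a\ge\bar a$,*
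$$E\Big[U+C\sum_{t<\omega}\|r_t\|\ \Big|\ \mathcal F_0\Big]\ge\begin{cases}ca^\alpha&\text{if the initial state is reset},\\ a/2&\text{otherwise}.\end{cases}$$

*Proof.* Let
$$\Xi'=\Xi+\max_{t\le\lceil4a\rceil}\Big|\sum_{u<t}\psi_{j-1}(\xi^w_u)\Big|.$$
By Azuma's inequality, a given coordinate of a sum of $l$ consecutive noise terms exceeds $\gamma l+x$ in absolute value with probability at most $2e^{-2\gamma x/\beta^2}$. A union bound shows that the maximum in the definition of $\Xi$ has conditional mean $O(\log(2a))$. The extra term in $\Xi'$ vanishes if $j=2$. If $j>2$, it has conditional mean $O(\sqrt a)$ by Doob's inequality, while $\alpha>\frac12$. In either case,
$$E[\Xi'\mid\mathcal F_0]\le E\Big[\sum_{t<\omega}\|r_t\|\ \Big|\ \mathcal F_0\Big]+o(a^\alpha)\quad\text{as }a\to\infty,\tag{8}$$
uniformly over runs and over $\lambda$.

Call $\{\Xi\le\gamma a\}$ the *good event*. On this event, at most $2m_0a+O(\Xi)$ choices of type 0 precede phase $i^*-1$, and that phase contains none. Apply Lemma A.2 before and during that phase. As $2K_0m_0=\kappa/12$, we obtain
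$$L(w_{\theta_{i^*}})\le(L(w_0)-\kappa a/12)^++O(\Xi).\tag{9}$$
The same argument for the last three phases gives $L(w_\omega)\le L(w_{\theta_{i^*}})+O(\Xi)$. Hence, on the good event,
$$L(w_0)-L(w_\omega)\ge\min\{L(w_0),\kappa a/12\}-O(\Xi).\tag{10}$$
On every path, $U_0$ and $L(w_0)-L(w_\omega)$ are $O(a+\Xi)$. Off the good event, $a=O(\Xi)$.

Suppose that the initial state is not reset. If $K$ is large, these facts give $U\ge a-O(\Xi)$ both on and off the good event. The claim then follows from (8).

Suppose next that the initial state is reset, and consider the good event. By Lemma A.1, $U_0$ is within $O(\Xi)$ of the total change in $D$ over the phases of type 0. Choices of type 0 leave $\psi_{j-1}(w)$ unchanged, so $\psi_{j-1}(w)$ changes by $O(\Xi')$ during such a phase. By (5), a phase $[s,t)$ of type 0 therefore satisfies
$$D_t-D_s\ge\tfrac12h(w_t)-CL(w_s)-O(\Xi').$$
For phase $i^*$, (9) gives $L(w_s)=O(\Xi)$. There is at most one earlier phase of type 0. No choice of type 0 precedes it, so for that phase $L(w_s)\le L(w_0)+O(\Xi)$ by Lemma A.2. Using (10) and taking $K$ large, we conclude that on the good event
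$$U\ge\tfrac12h(w_{\theta_{i^*+1}})-O(\Xi').\tag{11}$$

To use the inductive hypothesis, let $\tau_1=\theta_{i^*}\wedge\omega$ and $\tau_2=\theta_{i^*+1}\wedge\omega$. We define a run $\tilde w$ of level $j-1$ that starts at time $\tau_1$, has noise $\xi^w$, and agrees with $w$ until time $\tau_2$. When $p_t=0$, the vector $v_t^w$ is a legitimate choice for this run, and its error is $\tilde r_t=r^w_t$. When $p_t\ne0$, we select a legitimate choice by a fixed rule and add the bounded discrepancy to the error. From time $\tau_2$ on, the run continues with that rule and with zero errors.

Let $T'=\lfloor m_0a/2\rfloor$ and $\tau'=\max\{\tau_2,\tau_1+T'\}$, and put
$$Q=\|\tilde w_{\tau_1}\|+h(\tilde w_{\tau'})+\sum_{\tau_1\le t<\tau'}\|\tilde r_t\|.$$
Conditioning on an event in $\mathcal F_0$ preserves the definition of a run. So for large $a$, the inductive hypothesis yields $E[Q\mid\mathcal F_0]\ge c_{j-1}(T')^\alpha$.

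On the good event, $\tau'=\theta_{i^*+1}$, and the first and third terms of $Q$ are $O(\Xi)$. Off the good event, both $Q$ and $U$ are $O(a+\Xi)=O(\Xi)$; here we use $\|w_0\|=O(a)$. In view of (11), $U\ge\frac12Q-O(\Xi')$ on every path. The claim again follows from (8). □

We now choose $\lambda$. Enlarge $\bar a$ so that $|\zeta_t|\le\bar a$, and define
$$\Phi_t=\varphi_{\bar a}(a_t)+\lambda m_0D_t-\lambda KL(w_t).$$
Since $|D|\le KL$,
$$a_t-2\lambda KL(w_t)\le\Phi_t\le a_t+\bar a.\tag{12}$$
Divide time into consecutive epochs, beginning at times $0=\omega_0<\omega_1<\cdots$. If the amplitude at the start of an epoch exceeds $\bar a$, the epoch is a long epoch as defined above. Otherwise it is *short*, and lasts one step.

In a short epoch, (4) and (6) give
$$E\big[\Phi_{t+1}-\Phi_t+C\|r_t\|\mid\mathcal F_t\big]\ge\frac{\sigma}{4\bar a}-C\lambda.$$
Fix $\lambda\le\gamma$ so small that the right side is positive and $\lambda K\kappa\le3$. By (12), the second condition ensures that $\Phi\ge a/2$ at reset states.

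In a long epoch, which we may take to start at time 0, we have $\varphi_{\bar a}(a_0)=a_0$. Summing (6) then gives
$$\Phi_\omega-\Phi_0\ge\sum_{t<\omega}\zeta_t+\lambda U-C\sum_{t<\omega}\|r_t\|.$$
The first sum has conditional mean zero, and Lemma A.3 applies to $U$.

Let $Y_i=\Phi_{\omega_i}+C\sum_{t<\omega_i}\|r_t\|$, with $C$ large. A long epoch lasts at most $5a$ steps, and at reset states $a^\alpha\ge a(2\Phi)^{\alpha-1}$. So for short epochs, and for both kinds of long epochs,
$$E[Y_{i+1}-Y_i\mid\mathcal F_{\omega_i}]\ge c\,(1+\Phi_{\omega_i}^+)^{\alpha-1}\,E[\omega_{i+1}-\omega_i\mid\mathcal F_{\omega_i}].\tag{13}$$
In particular, $Y$ and $Y^+$ are submartingales.

Let $\tau\ge T\ge1$ be a bounded stopping time. Changing the run after time $\tau$ does not affect (3), so we may assume that $r_t=0$ for $t\ge\tau$. Put $R=T^{1/(2-\alpha)}=T^{j/(j+1)}$, so that $R^{\alpha-1}T=R$. Let $I$ be the first index with $\omega_I\ge\tau$, and let $J$ be the first index with $\Phi_{\omega_J}\ge R$. The index $I$ is bounded, so (13) and optional stopping give
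$$EY_I-EY_0\ge cR\,P(J\ge I)\qquad\text{and}\qquad EY_I^+\ge R\,P(J<I).$$
Therefore $EY_I^++E|Y_0|\ge cR$.

It remains to pass from $\omega_I$ back to $\tau$. If $\omega_I>\tau$, then $\tau$ lies strictly inside a long epoch. The stopping rule for that epoch implies that $a_\tau\ge a_{\omega_{I-1}}/2$, and so $\omega_I-\tau\le10a_\tau$. Thus $a_{\omega_I}\le Ca_\tau$ in all cases, and (12) yields
$$Y_I^+\le C\Big(1+H_j(z_\tau)+\sum_{t<\tau}\|r_t\|\Big),\qquad|Y_0|\le C(1+\|z_0\|).$$
This proves (3) for all large $T$, and completes the induction. □

**Proof of Theorem 4.1.** Take the nested game with the weights from Theorem 3.2, and start the chain from $\mu^N$. Let $v_t$ and $v_t'$ be the new and old strategies at revision $t$. Let $\mathcal F_t$ contain $x_0$, everything drawn at earlier revisions, and $v_t$, but not $v'_t$. The process $z_t=N\bar z(x_t)$ satisfies
$$z_{t+1}=z_t+v_t-v_t',$$
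and $v_t'$ has law $x_t$ given $\mathcal F_t$.

We split $-v'_t$ into noise and error. If $\|\bar z(x_t)\|\le\rho$, let $\xi_t=\bar z(x_t)-v_t'$. Otherwise, let $-\xi_t$ be an independent draw from a fixed state $x^\circ$ with $\bar z(x^\circ)=0$. By Lemma 3.1(ii), $\xi_t$ meets the requirements on the noise of a run. In both cases, the error $r_t=-v_t'-\xi_t$ satisfies $\|r_t\|\le C\|\bar z(x_t)\|$.

Because of the disturbances, $v_t$ need not be optimal at $z_t$. However, the points at which a strategy $v$ is optimal form a polyhedral cone containing the origin. Hoffman's lemma [8] states that the distance from a point to the solution set of a fixed, feasible, finite system of linear inequalities is at most a constant times the largest violation at that point. So if $\hat z_t$ is the Euclidean projection of $z_t$ onto the cone of $v_t$, then
$$\|\hat z_t-z_t\|\le CN\big(\max_vF_v(x_t)-F_{v_t}(x_t)\big).$$
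By (1), $E\|\hat z_t-z_t\|\le CN\delta(\nu)$.

The process $\hat z$ is a run of level $k$, with errors $r_t+(\hat z_{t+1}-z_{t+1})-(\hat z_t-z_t)$. Theorem 3.2 with $\tau=T=N$, together with stationarity, gives
$$c_kN^{k/(k+1)}\le CN\int\|\bar z\|\,d\mu^N+CN^2\delta(\nu).$$
Part (i) now follows from Lemma 3.1(iii). Part (ii) follows from part (i), because $G$ is Lipschitz, vanishes on the Nash set, and by (1) is at most $\delta(\nu)$ at the perturbed equilibrium. □

**Proof of Theorem 4.2.** Start the chain from $\mu^{N,\eta}$. Write $\pi_t=F(x_t)$ and $\hat x_t=\mathcal C(\pi_t/\eta)$, and let
$$\Gamma=E[(\hat x_t-x_t)\cdot\pi_t].$$
By (1), the expected gap is at most $\eta\delta(\nu)+\Gamma$, so it suffices to bound $\Gamma$. Constants in this proof depend only on $F$ and $\nu$. Since $E[(x_{t+1}-x_t)\cdot\pi_t]=\Gamma/N$ and $x_t\cdot\pi_t$ is stationary,
$$E[x_{t+1}\cdot(\pi_{t+1}-\pi_t)]=-\Gamma/N.\tag{14}$$

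The function $W(\pi)=E\max_i(\pi_i+\eta\varepsilon_i)$, which also underlies the Lyapunov function of [6], has gradient $\mathcal C(\pi/\eta)$. This gradient is $C/\eta$-Lipschitz. As $W(\pi_t)$ is stationary,
$$0\le E[\hat x_t\cdot(\pi_{t+1}-\pi_t)]+\frac C{\eta N^2}.$$
Combining this with (14), we find that
$$\frac\Gamma N\le E[(\hat x_t-x_t)\cdot(\pi_{t+1}-\pi_t)]+\frac{C(1+\eta^{-1})}{N^2}.$$
Now $E[\pi_{t+1}-\pi_t\mid x_t]=N^{-1}DF(x_t)(\hat x_t-x_t)+O(N^{-2})$. Stability therefore implies that
$$\Gamma\le C(1+\eta^{-1})/N.\tag{15}$$

Let $M=\lfloor N^{1/(d+4)}\rfloor$. It remains to show that $\Gamma\le C/M$. We may assume that $M$ is large and, by (15), that $\eta\le M/N$. The rest of the argument adapts Robinson's induction [10].

Let $\ell_t(i)=\max\pi_t-(\pi_t)_i$ be the loss from strategy $i$ at time $t$. Call revision $t$ *accurate* if $\ell_t(i_t)\le M^2/N$. By (1) and Markov's inequality, a revision is inaccurate with probability at most $\delta(\nu)/M$.

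Divide $[0,M^{d+3})$ into cells of length $M^3$. Assign to each cell the cost
$$M^2+\Big\|\sum_{u\text{ in the cell}}(x_u-e_{i'_u})\Big\|+\#\{\text{inaccurate revisions in the cell}\}.$$
The summands in the middle term are bounded martingale differences, so each cell has expected cost $O(M^2)$.

Let $I=[s,t)$ be a union of cells, and note that $|I|\le N/M$. Let $\chi(I)$ be its total cost, so that $\chi(I)\ge|I|/M$. Let $S(I)$ be the set of strategies chosen at its accurate revisions. Define
$$Q(I)=N\Big(\max\pi_t-\max\pi_s-\sum_{u\in I}x_{u+1}\cdot(\pi_{u+1}-\pi_u)\Big).$$
Both $Q$ and $\chi$ are additive over adjacent intervals, and $EQ(I)=|I|\Gamma$ by (14). So it is enough to prove that $Q\le C\chi$ on $[0,M^{d+3})$.

We first show that
$$Q(I)\le N\max_{i\in S(I)}\ell_t(i)+C\chi(I),\tag{16}$$
where an empty maximum is zero. Replacing each $x_{u+1}$ in $Q(I)$ by $x_s$ changes $Q(I)$ by $O(|I|^2/N)=O(\chi(I))$. Let $\bar y$ be the empirical distribution of the choices in $I$. Then
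$$N(x_t-x_s)=|I|(\bar y-x_s)+O(\chi(I)),\qquad\|\pi_t-\pi_s\|=O(|I|/N).$$
By stability, $N(\bar y-x_s)\cdot(\pi_t-\pi_s)\le C\chi(I)$. Hence
$$Q(I)\le\frac N{|I|}\sum_{u\in I}\big(\ell_t(i_u)-\ell_s(i_u)\big)+C\chi(I).$$
Each inaccurate revision contributes $O(1)$ to the first term on the right, so (16) follows.

Next, let $\mathcal A$ be the affine hull of $F(X)+\mathbf R\mathbf 1$. For a set $S$ of strategies, let $\mathcal A_S$ consist of the $\pi\in\mathcal A$ whose coordinates in $S$ are all equal. Let $\operatorname{osc}_S(\pi)$ be the largest difference between two of these coordinates. Since $F$ is Lipschitz,
$$\ell_t(i)\le C|I|/N\le C/M\quad\text{for all }i\in S(I).\tag{17}$$
If $\mathcal A_S$ is empty, then $\operatorname{osc}_S$ is bounded away from zero on the compact set $F(X)$. So for large $M$, (17) implies that $\mathcal A_{S(I)}$ is nonempty. Call its codimension in $\mathcal A$ the *order* of $I$. The order lies between 0 and $d$, and it cannot increase on passing to a subinterval.

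If $S'\subset S$ and $\mathcal A_{S'}=\mathcal A_S\ne\emptyset$, then
$$\operatorname{osc}_S\le C\operatorname{osc}_{S'}\quad\text{on }\mathcal A.\tag{18}$$
Indeed, once a point of $\mathcal A_S$ is taken as the origin, the two sides are seminorms with the same kernel.

We now prove by induction on $m\le d$ that $Q(I)\le C_m\chi(I)$ whenever $I$ has length $M^{m+3}$ and order at most $m$.

If $m=0$, all strategies in $S(I)$ have the same payoff at every state. Measuring from the last accurate revision in $I$, if there is one, we see that $N\ell_t(i)\le C\chi(I)$ for each $i\in S(I)$. The claim follows from (16).

If $m\ge1$, split $I$ into $M$ subintervals of equal length. If none has order $m$, apply the inductive hypothesis to each. Otherwise, let $J$ be the last one of order $m$, let $t'$ be its right endpoint, and let $I'=[s,t')$. Then $I'$ also has order $m$, so $\mathcal A_{S(I')}=\mathcal A_{S(J)}$. Applying (17) to $J$ and then using (18), we obtain
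$$N\max_{i\in S(I')}\ell_{t'}(i)\le C|J|=C|I|/M\le C\chi(I).$$
By (16), $Q(I')\le C\chi(I)$. The subintervals after $J$ have order less than $m$, so the inductive hypothesis applies to them. This completes the induction, and the case $m=d$ gives $\Gamma\le C/M$. □

## References

[1] J. Abernethy, J. Lazarsfeld, A. Wibisono, Arbitrarily slow polynomial convergence of fictitious play, arXiv:2610.08768, 2026.

[2] M. Benaïm, Recursive algorithms, urn processes and chaining number of chain recurrent sets, Ergod. Theory Dynam. Systems 18 (1998) 53–87.

[3] M. Benaïm, J. Weibull, Deterministic approximation of stochastic evolution in games, Econometrica 71 (2003) 873–903.

[4] C. Daskalakis, Q. Pan, A counter-example to Karlin's strong conjecture for fictitious play, in: Proc. 55th IEEE Symposium on Foundations of Computer Science, 2014, pp. 11–20.

[5] T. Harks, Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes, arXiv:2610.17127, 2026.

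[6] J. Hofbauer, W.H. Sandholm, Evolution in games with randomly disturbed payoffs, J. Econ. Theory 132 (2007) 47–69.

[7] J. Hofbauer, W.H. Sandholm, Stable games and their dynamics, J. Econ. Theory 144 (2009) 1665–1693.

[8] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[9] M. Hough, Convergence of the Frank–Wolfe algorithm for monotone variational inequalities, arXiv:2603.12104, 2026.

[10] J. Robinson, An iterative method of solving a game, Ann. Math. 54 (1951) 296–301.

[11] G. Roth, W.H. Sandholm, Stochastic approximations with constant step size and differential inclusions, SIAM J. Control Optim. 51 (2013) 525–555.

[12] H.N. Shapiro, Note on a computation method in the theory of games, Comm. Pure Appl. Math. 11 (1958) 587–593.

[13] Y. Wang, Tie-breaking agnostic lower bound for fictitious play, arXiv:2507.09902, 2025.
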